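# A SHORT PROOF OF INDUCTION METHODS PARADOXICALITY

Claude

*Autonomous unpublished manuscript*

*Keywords:* Induction method; Empirical hypothesis; Linguistic invariance; Homeomorphism; Goodman's paradox.

## 1. INTRODUCTION

An induction method uses finitely many observations to replace a hypothesis by a stronger one. Goodman [1] showed that the outcome can depend on the language in which the observations are recorded. Samochwalov [2] made independence of language a formal requirement and obtained an impossibility theorem. Vityaev and Novikov [3] represented observations by points of $R^n$ and changes of language by homeomorphisms. For $n\ge2$ they constructed a class of homeomorphisms under which no non-trivial induction method on open connected hypotheses is invariant.

This paper gives a shorter proof of their theorem. It covers every $n\ge1$ at once, including the case $n=1$, which is stated without proof in Ref. 3. The class of homeomorphisms is countable and consists of a single map written with different origins and units of length.

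The plan is that of Ref. 3: near a boundary point of the reinforced hypothesis, find a homeomorphism which preserves the data and changes the conclusion. The underlying symmetry principle also appears in learning theory (Ref. 4, Theorem 1). In Ref. 3 the plan is carried out in three steps:

1. The observed points are deleted from the hypothesis, and one uses the fact that the remainder is connected when $n\ge2$.
2. Isolated forbidden points are treated separately, to find a boundary point with both a permitted point and another forbidden point near it.
3. These two points are exchanged by means of nested balls, a change of coordinates and a rotation through a variable angle.

One could replace the last two steps by the homogeneity of connected manifolds (Ref. 5, §4), in its compactly supported form. That route still needs the first step, and it leaves to the cited result the construction of a map carrying one given point to another.

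Two observations remove all three steps. First, the reinforced hypothesis is open and contains the observed points, so none of them is on its boundary and nothing has to be deleted. Second, the boundary point is itself forbidden, and it need not be carried to any prescribed place. It is enough to attract it towards a permitted point, and squaring the radius in a ball does this. Radial power maps are classical (Ref. 6, §16), and radial contractions of a ball are used in the "Key lemma" of Ref. 7 to study operators commuting with diffeomorphisms. Only the resulting simplification is claimed as a contribution. No result of the cited works is used in the proofs.

## 2. THE EMPIRICAL HYPOTHESIS AND INDUCTION METHOD DEFINITIONS

We recall the setting of Ref. 3. A *protocol* is a finite subset of $R^n$. A *measuring procedure* $Obs$ is a partial mapping from sets of objects to protocols. A *permissible set* is an open connected subset of $R^n$. An *empirical hypothesis* $h=\langle Obs,T\rangle$ asserts that all protocols produced by $Obs$ lie in the permissible set $T$.

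*Initial data* $\langle h_0,pr_0\rangle$ consist of a hypothesis $h_0=\langle Obs,T_0\rangle$ and a non-empty protocol $pr_0\subseteq T_0$ produced by $Obs$.

**Definition 1.** An *induction method* $f$ assigns to all initial data a hypothesis $h_1=\langle Obs,T_1\rangle$. Its permissible set $T_1=ind_f(T_0,pr_0)$ depends only on the sets $T_0$ and $pr_0$ and satisfies
$$pr_0\subseteq T_1\subseteq T_0 .$$
The method must be non-trivial: $T_1\ne T_0$ for some initial data.

In Ref. 3 the mapping $ind_f$ is also required to be effective. We shall not need this.

## 3. THE LINGUISTIC INVARIANCE REQUIREMENT

A homeomorphism $F$ of $R^n$ (a "homomorphism" in the terminology of Ref. 3) converts the data $\langle\langle Obs,T_0\rangle,pr_0\rangle$ into the data $\langle\langle F\circ Obs,F(T_0)\rangle,F(pr_0)\rangle$.

**Definition 2.** A method $f$ is *invariant* with respect to a class $\Phi$ of homeomorphisms at given initial data if
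$$F(ind_f(T_0,pr_0))=ind_f(F(T_0),F(pr_0))\quad\text{for all }F\in\Phi. \tag{1}$$
It satisfies the *linguistic invariance requirement* with respect to $\Phi$ if this holds at all initial data.

Let $B(c,r)$ be the open ball with centre $c$ and radius $r>0$. Define $F_{c,r}$ to be the identity outside this ball, and on the closed ball put
$$F_{c,r}(c+te)=c+t^2e,\qquad |e|=r,\quad 0\le t\le1 .$$
The two rules agree on the sphere $t=1$, and replacing $t^2$ by $\sqrt t$ gives a continuous inverse. So $F_{c,r}$ is a homeomorphism of $R^n$. From now on, $\Phi$ is the class of all $F_{c,r}$ for which $r$ and the coordinates of $c$ are rational.

Ref. 3 asks informally that the maps and their inverses be physically realizable. Ours use only arithmetic, comparison and square roots, all of which are also needed for the maps accepted there.

**Theorem 1.** *Let $n\ge1$. No induction method satisfies the linguistic invariance requirement with respect to $\Phi$. Moreover, (1) fails at all initial data for which $T_1\neq T_0$.*

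**Lemma.** *Let $u$ be a boundary point of an open set $D\subseteq R^n$, and let $O$ be a neighborhood of $u$. Then some $F\in\Phi$ is the identity outside $O$ and carries a point not in $D$ into $D$.*

**Proof of Lemma.** Choose a rational $r>0$ with $B(u,2r)\subseteq O$, and a rational point $c$ in the non-empty open set $D\cap B(u,r)$. Then $u\in B(c,r)\subseteq O$. Put $F=F_{c,r}$ and write $u=c+te$ with $|e|=r$ and $0\le t<1$. The iterates
$$F^k(u)=c+t^{2^k}e,\qquad k=0,1,2,\dots,$$
start at $u\notin D$ and converge to $c\in D$. Since $D$ is open, they enter $D$ at some step. ■

**Proof of Theorem 1.** Take any initial data with $T_1\ne T_0$; such data exist by Definition 1. The set $T_1$ is a non-empty open proper subset of the connected set $T_0$, so it has a boundary point $u\in T_0\setminus T_1$. Since $pr_0\subseteq T_1$, the open set $O=T_0\setminus pr_0$ contains $u$.

Let $F$ be given by the Lemma with $D=T_1$. This bijection is the identity outside $O$, so $F(T_0)=T_0$ and $F(pr_0)=pr_0$. Hence (1) reads $F(T_1)=T_1$. But $F$ is injective and carries a point not in $T_1$ into $T_1$, so this equality is false. ■

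This completes the proof of the main theorem of Ref. 3. The remaining statements are supplements to it.

**Consequence 1.** *For $n\ge1$, a method invariant with respect to $\Phi$ at initial data with $T_0=R^n$ returns $T_1=R^n$.*

This is the case $T_0=R^n$ of Theorem 1.

**Consequence 2.** *Let $n\ge1$, and allow arbitrary open sets as permissible sets. If every connected component of $T_0$ meets $pr_0$ and $T_1\ne T_0$, then (1) fails.*

**Proof.** Let $C$ be a component of $T_0$ not contained in $T_1$. Since $C$ meets $pr_0$, the set $C\cap T_1$ is a non-empty open proper subset of $C$. So $T_1$ has a boundary point $u\in C\setminus T_1$. Finding such a point was the only use of connectedness in the proof of Theorem 1. ■

Theorem 2 of Ref. 3 concerns the particular class of maps constructed there, which we denote by $\Psi$. The same argument applies to it. For distinct $a,b\in R^n$, $n\ge2$, put $m=(a+b)/2$ and $d=|a-b|$. The corresponding member of $\Psi$ is
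$$W_{a,b}(x)=m+Q_{\varphi(|x-m|)}(x-m).$$
Here $Q_\theta$ rotates a chosen two-dimensional subspace containing $b-a$ through the angle $\theta$ and fixes its orthogonal complement. The function $\varphi$ equals $\pi$ on $[0,d/2]$, equals $0$ on $[d,\infty)$ and is linear in between. The map preserves $|x-m|$, so replacing $\varphi$ by $-\varphi$ gives its inverse. It exchanges $a$ and $b$ and is the identity outside $B(m,d)$.

**Theorem 2.** *For $n\ge2$, Theorem 1 and both Consequences hold with $\Psi$ in place of $\Phi$.*

**Proof.** Only the Lemma has to be checked. With $r$ and $c$ chosen as in its proof, $W_{u,c}$ carries $u\notin D$ to $c\in D$. It is the identity outside $B(m,d)$, and $B(m,d)\subseteq B(u,3d/2)\subseteq O$ because $d=|u-c|<r$. ■

Finally, the proof exhibits a paradoxical situation in the sense of Ref. 3. Suppose that a method strictly reinforces a hypothesis. Take $F$ from the proof of Theorem 1 and a point $x\notin T_1$ with $F(x)\in T_1$. The method returns the same set $T_1$ for the original and the converted data. The protocols $\{x\}$ and $\{F(x)\}$ record one observation in the two languages. That observation falsifies the hypothesis obtained in the first language and confirms the hypothesis obtained in the second.
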